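# Tucker ranks of Newton potential sums on 3D lattices with defects and oblique boundaries: the exponents 4/7 and 4/5

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how far rank reduction can go in the tensor summation of Newton potentials on imperfect 3D lattices. The mesh size is fixed, and the error is absolute and entrywise, with tolerance $0<\varepsilon\le1$. For an $L\times L\times L$ cubic lattice with at most $S$ on-site defects of bounded charge, the worst-case Tucker rank is
$$\min\{S,\ S^{4/7}\varepsilon^{-6/7},\ (SL)^{1/3}\varepsilon^{-2/3},\ L\}.$$
The lower bound is attained by explicit sets of vacancies. For a large crystal of fixed convex shape and size $L$, with positive charges in a cubic unit cell, the Tucker rank is $\min\{L,\ L^{4/5}\varepsilon^{-2/5}\}$ unless the shape is an axis-parallel box. For polytopes with rational facet normals, the same law holds for the canonical rank. The lower bounds lose no logarithmic factor. For $S\le L^3$ defects and fixed $\varepsilon$, we also place the worst-case canonical rank between $S^{2/3}$ and $S^{8/11}$, up to logarithms.

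## 1 Introduction

The cost of a grid-based tensor calculation with the electrostatic potential of a crystal is governed by the separation rank of that potential. Khoromskaia and Khoromskij [1] showed that a sum of Newton kernels over a rectangular $L\times L\times L$ lattice can be represented with the rank of a single kernel. In [2] they extended the method to lattices with defects and non-rectangular geometries. Their rank estimates grow linearly in the number $S$ of defects [2, §4.1], and like $L$ or $L^2$ for sheared lattices [2, §4.4]. The sum is then compressed by the reduced higher-order SVD. Its error is bounded in terms of discarded singular values, which leaves open what rank can be reached.

Later work gives small ranks for the long-range part of a many-particle potential in a fixed box [3, 4], and a further analysis of the compression step [5]. For the full potential, nearly linear growth in the number of particles was observed numerically in [3]. A lower bound for a different Coulomb tensor, that of the two-electron integrals in the Frobenius norm, is given in [6]. We know of no published matching bounds for the sums considered in [2].

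This paper gives such bounds for the absolute entrywise error, which is the error displayed in [2, §3.2]. We keep the mesh size fixed and, in this overview, suppress logarithmic factors. For bounded on-site defects, the worst-case Tucker rank is $\min\{S,L\}$ as long as this number is at most $\varepsilon^{-2}$. In that range no algorithm can improve the order of the linear estimate, capped at $L$. For $L\ge\varepsilon^{-2}$ there are four regimes (Theorem 3.1).

| Number of defects | Worst-case Tucker rank |
|---|---|
| $S\le\varepsilon^{-2}$ | $S$ |
| $\varepsilon^{-2}\le S\le L^{7/5}\varepsilon^{4/5}$ | $S^{4/7}\varepsilon^{-6/7}$ |
| $L^{7/5}\varepsilon^{4/5}\le S\le L^2\varepsilon^2$ | $(SL)^{1/3}\varepsilon^{-2/3}$ |
| $S\ge L^2\varepsilon^2$ | $L$ |

For positively charged convex crystals with a cubic unit cell we obtain a dichotomy (Theorem 4.1). At fixed tolerance, an axis-parallel box has polylogarithmic rank, and every other convex shape has Tucker rank $L^{4/5}$. This includes balls, octahedra and the parallelogram-type lattices of [2] with a fixed rational shear.

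The two exponents have a common origin. Informally, a cube of $t^3$ vacancies changes the potential near it by about $t^2$. A diagonal chain of $d$ such cubes resembles $t^2$ times an identity matrix, which resists entrywise compression up to $d\approx t^4/\varepsilon^2$. The constraint $S=dt^3$ gives the exponent $4/7$. An oblique surface contains such a chain with $L=dt$, which gives $4/5$.

Several ingredients are known. We use Gaussian sums for the Newton kernel [7] and the expansion behind the fast Gauss transform [8]. Entrywise approximation by random embeddings and sampling is developed for matrices in [9, 10] and for tensor trains in [11]. Our lower bounds use the trace argument for perturbed identity matrices [12]. For one flat face in the continuum, the exponent $4/5$ corresponds to the classical order $r^{-5/2}$ of the Kolmogorov widths of $W_1^3$ in $L_\infty$ (Kashin, Maiorov, Höllig; see [13, Ch. 14]). Treating each scale separately also comes from that theory. Here we have to handle discrete charges in arbitrary patterns or convex shapes, and to compress all three modes at once.

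In §2 we collect the tools. Section 3 treats defects, and §4 treats non-rectangular crystals. The Appendix states the quoted results.

## 2 Tensor analysis of Newton potential sums

### 2.1 Grid-based representation and $\varepsilon$-ranks

Write $[m]=\{1,\dots,m\}$. The lattice spacing is one. The box $[\frac12,L+\frac12]^3$ carries a uniform $N\times N\times N$ grid with mesh size $h=1/n$, where $n\in\mathbb N$ and $N=nL$.

A charge tensor $\mathbf Q=[q_{\mathbf k}]$, $\mathbf k\in[L]^3$, is extended by zero to $\mathbb Z^3$. For an offset $a\in[-\frac12,\frac12]^3$, let $\mathbf P_a(\mathbf Q)\in\mathbb R^{N\times N\times N}$ consist of the means of
$$\sum_{\mathbf k}\frac{q_{\mathbf k}}{|x-\mathbf k-a|}$$
over the mesh cells. This is the projected tensor of [2] divided by $h^3$.

Let $r_\varepsilon(\mathbf P)$ be the least $r$ such that $\|\mathbf P-\mathbf T\|_{\max}\le\varepsilon$ for some real tensor $\mathbf T$ whose three Tucker ranks are at most $r$. Define $R_\varepsilon(\mathbf P)\ge r_\varepsilon(\mathbf P)$ in the same way with the canonical rank. Throughout,
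$$0<\varepsilon\le1,\qquad \lambda=\log(4L/\varepsilon).$$
Positive constants $c,C$ never depend on $S$, $L$ or $\varepsilon$. They may depend on $h$ in the upper bounds, but not in the lower bounds.

### 2.2 Splitting into scales

**Lemma 2.1.** *Let $\|\mathbf Q\|_{\max}\le2$. Up to an entrywise error $\varepsilon/2$, the tensor $\mathbf P_a(\mathbf Q)$ is a sum of at most $C\lambda^5$ terms $\mathbf M\times_1\Phi_1\times_2\Phi_2\times_3\Phi_3$. In each term, the rows of $\Phi_\ell$ have $\ell_1$-norm at most $C$, and*
$$\mathbf M(\mathbf i)=\frac1\tau\sum_{\mathbf u\in[\tau]^3}\omega_1(u_1)\,\omega_2(u_2)\,\omega_3(u_3)\,q_{\tau(\mathbf i-\mathbf 1)+\mathbf u},\qquad \mathbf i\in[\lceil L/\tau\rceil]^3,\tag{2.1}$$
*for some $\tau\in[L]$ and weights $|\omega_\ell|\le1$.*

*Proof.* Let $0<\eta\le1$ and $\varrho>0$. Poisson summation and the identity $|\Gamma(\frac12+\mathrm iy)|^2=\pi/\cosh\pi y$ give
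$$\Big|\frac1\varrho-\frac{2\eta}{\sqrt\pi}\sum_{t\in e^{\eta\mathbb Z}}\frac{e^{-\varrho^2/t^2}}t\Big|\le\frac2\varrho\sum_{k\ge1}\cosh(\pi^2k/\eta)^{-1/2}.$$
The mean of a Newton kernel over a mesh cell is at most $C/h$. With $\eta=c/\lambda$, the error for all $L^3$ charges is therefore at most $\varepsilon/6$. The terms with $t>T$ contribute at most $CL^3/T$ to a cell mean, and those with $t<1/T$ at most $CL^3/(h^3T^2)$. For $T=CL^3/\varepsilon$ we discard them at a cost of $\varepsilon/6$.

There remain $O(\lambda^2)$ terms $\frac{2\eta}{\sqrt\pi\,t}\,\mathbf Q\times_1G_1\times_2G_2\times_3G_3$. Here $G_\ell$ contains the means of $e^{-(x-k-a_\ell)^2/t^2}$ over the mesh intervals. If $t<1$, the row sums of $G_\ell$ are at most $\sqrt\pi\,t/h$, so the term has the required form with $\tau=1$.

If $t\ge1$, put $\tau=\min\{L,\lfloor t\rfloor\}$ and write $k=\tau(i-1)+u$ with $u\in[\tau]$. Then $(x-k-a_\ell)/t=y_i-\xi_u$, where $\xi_u=(u-\frac{\tau+1}2)/t\in[-\frac12,\frac12]$ and $y_i$ does not depend on $u$. Cauchy's estimate on the unit circle gives
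$$e^{-(y-\xi)^2}=\sum_{b\ge0}c_b(y)\,\xi^b,\qquad |c_b(y)|\le Ce^{-y^2/2}.$$
Either there is only one index $i$, or the $y_i$ are spaced by $\tau/t\ge\frac12$. Hence $\sum_i|c_b(y_i)|\le C$.

Truncating at $b<C\lambda$ in each mode costs at most $\varepsilon/6$ in total. Each of the $O(\lambda^3)$ resulting products has the required form. We take $\omega_\ell(u)=\xi_u^{b_\ell}$, let $\Phi_\ell$ contain the means of $c_{b_\ell}(y_i)$, and absorb the bounded factor $2\eta\tau/(\sqrt\pi\,t)$ in $\Phi_1$. ∎

We call the tensors (2.1) the *cores* of $\mathbf Q$. Ranks are subadditive and do not increase under mode products, so
$$r_\varepsilon(\mathbf P_a(\mathbf Q))\le C\lambda^5\max_{\mathbf M}r_\delta(\mathbf M),\qquad \delta=c\varepsilon/\lambda^5.\tag{2.2}$$
The same holds for canonical ranks. If $\mathbf Q$ has rank one, its cores have rank at most one.

### 2.3 Simultaneous compression of several modes

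For a set $J$ of modes, let $\|\mathbf T\|_J$ be the largest Frobenius norm of a subtensor obtained by fixing the indices outside $J$.

**Lemma 2.2.** *Let $\mathbf T$ have order at most three and at most $8L^3$ entries. Let $I$ be a set of its modes, and let $r\in\mathbb N$. There is a tensor $\mathbf T'$, of rank at most $r$ in each mode of $I$, such that*
$$\|\mathbf T-\mathbf T'\|_{\max}\le C\lambda^3\sum_{\emptyset\ne J\subseteq I}r^{-|J|/2}\,\|\mathbf T\|_J .$$

*Proof.* Multiply $\mathbf T$ in each mode $\ell\in I$ by $\frac1r\sum_{j=1}^r\mathbf s_{\ell j}\mathbf s_{\ell j}^T=\mathrm{Id}+E_\ell$, where all the vectors $\mathbf s_{\ell j}$ have independent random signs as entries. The diagonal of $E_\ell$ vanishes. The other entries of any one row are centred and uncorrelated, with variance $1/r$.

The error is the sum of the tensors $\mathbf T\times_{\ell\in J}E_\ell$ over nonempty $J\subseteq I$. By independence of the modes, each entry of such a tensor has second moment at most $r^{-|J|}\|\mathbf T\|_J^2$. It is a polynomial of degree at most six in the signs, so (A1) of the Appendix applies. ∎

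### 2.4 Recovering the charges from the potential

Averaging $\mathbf P_a(\mathbf Q)$ over each unit cell gives the restriction to $[L]^3$ of the discrete convolution $p_a*\mathbf Q$, where
$$p_a(y)=\int_{[-1/2,1/2]^3}\frac{dx}{|y+x-a|}.$$
Let $\Delta$ be the seven-point Laplacian on $\mathbb Z^3$, and put $g_a=-\Delta p_a/(4\pi)$.

**Lemma 2.3.** *Uniformly in $a$, we have $|g_a(\mathbf k)|\le C(1+|\mathbf k|)^{-5}$ and $\sum_{\mathbf k}g_a(\mathbf k)=1$.*

*Proof.* The function $p_a$ is bounded. For $|y|>2$ it is harmonic, with fourth derivatives $O(|y|^{-5})$. Taylor's formula gives the first claim.

The sum of $\Delta p_a$ over a large centred cube telescopes to first differences across its boundary. Since $\nabla p_a(y)=-y/|y|^3+O(|y|^{-3})$, these form a Riemann sum converging to the flux $-4\pi$. ∎

Consequently there is an absolute integer $t_0\ge6$ such that
$$\sum_{|\mathbf l|_\infty>t}|g_a(\mathbf l)|\le\frac1{10}\qquad(t\ge t_0).\tag{2.3}$$
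We also fix an even smooth function $\varphi:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $(-\frac52,\frac52)$.

**Lemma 2.4.** *Let $\mathbf P=\sum_\nu z_\nu\mathbf P_{a_\nu}(\mathbf Q_\nu)$ be a finite sum. For $i,j\in[d]$, let $W_{ij}(\mathbf k)=u_i(k_1)v_j(k_2,k_3)$ be finitely supported, with $\Delta W_{ij}$ supported in $[L]^3$ and $\|\Delta W_{ij}\|_1\le w$. Put*
$$A_{ij}=\sum_\nu z_\nu\langle W_{ij},\,g_{a_\nu}*\mathbf Q_\nu\rangle .$$
*Suppose that $Y\in\{0,\pm1\}^{d\times d}$ satisfies $YY^T=m\,\mathrm{Id}$ with $m\ge1$, and that*
$$\langle A,Y\rangle\ge\alpha dm,\qquad\|A\|_F\le\beta\alpha\sqrt{dm},\qquad\alpha\ge2w\varepsilon>0 .$$
*Then*
$$r_\varepsilon(\mathbf P)\ge\frac1{32}\min\Big\{\frac d{\beta^2},\ \frac{m\alpha^2}{w^2\varepsilon^2}\Big\}.$$

*Proof.* Take an $\varepsilon$-approximation of Tucker rank $r$, and let $\overline{\mathbf T}$ be its average over unit cells. Put $\widetilde A_{ij}=-\langle\Delta W_{ij},\overline{\mathbf T}\rangle/(4\pi)$. Summation by parts gives $|\widetilde A_{ij}-A_{ij}|\le w\varepsilon$. Since $\Delta W_{ij}=\Delta u_i\otimes v_j+u_i\otimes\Delta v_j$, the matrix $\widetilde A$ has rank at most $2r$.

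The matrix $Y$ has $dm$ nonzero entries and spectral norm $\sqrt m$. By duality of the nuclear and spectral norms,
$$\tfrac12\alpha dm\le\langle\widetilde A,Y\rangle\le\sqrt{2rm}\,\|\widetilde A\|_F .$$
Inserting $\|\widetilde A\|_F^2\le2\beta^2\alpha^2dm+2d^2w^2\varepsilon^2$ gives the claim. ∎

## 3 Rank bounds on a defected lattice

### 3.1 Problem setting

For $S,L\in\mathbb N$, let $\mathcal D(S,L)$ be the set of tensors $\mathbf P_0(\mathbf Q_0+\mathbf Z)$. Here $\mathbf Q_0$ equals one on $[L]^3$, and $\mathbf Z$ has at most $S$ nonzero entries, all in $[-1,1]$. An entry $-1$ is a vacancy, and any other nonzero entry is an impurity.

The perfect lattice belongs to this set. It has $r_\varepsilon\ge1$, because $p_0(0)>1$.

### 3.2 The worst case in the Tucker format

**Theorem 3.1.** *Let $\rho=\min\{S,\ S^{4/7}\varepsilon^{-6/7},\ (SL)^{1/3}\varepsilon^{-2/3},\ L\}$.*

*(A) Every $\mathbf P\in\mathcal D(S,L)$ satisfies $r_\varepsilon(\mathbf P)\le C\lambda^{12}\rho$, where $C$ depends only on $h$.*

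*(B) There is a configuration of at most $S$ vacancies with $r_\varepsilon(\mathbf P)\ge c\rho$, where $c$ is absolute.*

*Proof of (A).* We use (2.2). The perfect lattice adds at most one to the rank of each core, so it suffices to treat a core $\mathbf M$ of $\mathbf Z$.

Let $S_{\mathbf i}\le\tau^3$ be the number of defects in the block that defines $\mathbf M(\mathbf i)$. Then
$$|\mathbf M(\mathbf i)|^2\le S_{\mathbf i}^2/\tau^2\le S_{\mathbf i}^{4/3},\qquad\sum_{\mathbf i}S_{\mathbf i}\le S.\tag{3.1}$$

Fix $r\in\mathbb N$. In each mode, call an index *heavy* if its slice accounts for more than $S/r$ defects, and *light* otherwise. Each mode has fewer than $r$ heavy indices. Put $\theta=\min\{\tau,(S/r)^{1/3}\}$. In a light slice, $|\mathbf M(\mathbf i)|^2\le\theta S_{\mathbf i}$. Thus one light slice has Frobenius norm at most $\sqrt{\theta S/r}$, and the union of all light slices has norm at most $\sqrt{\theta S}$.

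Split $\mathbf M$ into eight subtensors according to the types of the three indices.

* With no light mode, the subtensor already has Tucker ranks at most $r$.
* With exactly one light mode, unfold the subtensor with that mode as the row index. Its rows have norm at most $\sqrt{\theta S/r}$. Apply Lemma 2.2 to the column mode of this matrix. After refolding, the light mode has rank at most $r$, and the other two modes have size less than $r$.
* With at least two light modes, apply Lemma 2.2 to all of them. A fibre in one light mode lies in a light slice of another, so its norm is at most $\sqrt{\theta S/r}$. For $|J|\ge2$, use the bound $\sqrt{\theta S}$.

In every case the error is at most $C\lambda^3\sqrt{\theta S}/r$. Hence, with $\Lambda=C\lambda^8/\varepsilon$,
$$r\ge\Lambda\sqrt{\theta S}\quad\Longrightarrow\quad r_\delta(\mathbf M)\le8r .$$
The bound $\theta\le(S/r)^{1/3}$ allows $r=\lceil\Lambda^{6/7}S^{4/7}\rceil$. The bound $\theta\le\tau$ allows $r=\lceil\Lambda\sqrt{\tau S}\rceil$. The exact Tucker ranks of $\mathbf M$ are also at most $\min\{S,2L/\tau\}$, and
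$$\min\{\Lambda\sqrt{\tau S},\ L/\tau\}\le\Lambda^{2/3}(SL)^{1/3}.$$
Therefore $r_\delta(\mathbf M)\le C\lambda^7\rho$ for every $\tau$, and (2.2) proves (A). ∎

*Proof of (B).* **Step 1: one cube of vacancies.** Let $t\ge t_0$ and $s>6t$ be integers. Put
$$K=\{-t,\dots,t\}^3,\qquad F(\mathbf k)=\prod_{\ell=1}^3\varphi(k_\ell/t).$$
Then $\|\Delta F\|_1\le Ct$. Enlarging $t_0$, we may assume that this bound $Ct$ is at most $|K|/5$. For $\mathbf u\in\mathbb Z^3$ define
$$\kappa(\mathbf u)=\langle F(\cdot-s\mathbf u),\,g_0*1_K\rangle=\sum_{\mathbf k\in K}\sum_{\mathbf l}g_0(\mathbf l)\,F(\mathbf k+\mathbf l-s\mathbf u).$$
The function $\kappa$ is even in each coordinate. If $|\mathbf l|_\infty\le t$, the last factor equals one for $\mathbf u=0$ and zero otherwise. The translates of $F$ have disjoint supports. Lemma 2.3 and (2.3) therefore give
$$\big|\kappa(0)-|K|\big|+\sum_{\mathbf u\ne0}|\kappa(\mathbf u)|\le|K|/5.\tag{3.2}$$

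**Step 2: the configuration.** Let $m\le d$ be powers of two. Let $Y$ be the block diagonal $d\times d$ matrix whose blocks are Hadamard matrices of order $m$. Choose $s\in\{6t+1,6t+2\}$ so that $y_\pm=(L+1\pm s)/2$ are integers, and suppose that $s(d+2)\le L$.

Whenever $Y_{ij}=\pm1$, remove the cube $K+(si,sj,y_\pm)$. This creates $|K|dm\le27t^3dm$ vacancies. We apply Lemma 2.4 with
$$W_{ij}=F(\cdot-(si,sj,y_-))-F(\cdot-(si,sj,y_+)).$$
These arrays are odd under $k_3\mapsto L+1-k_3$, while $g_0*\mathbf Q_0$ is even. The perfect lattice thus contributes nothing. With $Y$ extended by zero,
$$A_{ij}=\sum_{u\in\mathbb Z^2}\big(\kappa(u,0)-\kappa(u,1)\big)\,Y_{(i,j)-u}.$$
By (3.2), $\|A-|K|Y\|_F\le\frac15|K|\sqrt{dm}$. Lemma 2.4 applies with $\alpha=\frac45|K|$, $\beta=\frac32$ and $w=2Ct$. It yields
$$r_\varepsilon(\mathbf P)\ge c\min\{d,\ mt^4/\varepsilon^2\}.\tag{3.3}$$

**Step 3: choice of parameters.** If $\rho\varepsilon^2\le1$, put $\vartheta=\mu=1$. Otherwise put
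$$\vartheta=\min\{L/\rho,\ (\rho\varepsilon^2)^{1/4}\},\qquad\mu=\rho\varepsilon^2/\vartheta^4 .$$
In both cases $\vartheta,\mu\ge1$, and
$$\vartheta\rho\le L,\qquad\mu\vartheta^4/\varepsilon^2\ge\rho,\qquad\vartheta^3\rho\mu\le S.\tag{3.4}$$
For the last inequality in the second case, note that $\vartheta^3\rho\mu=\max\{\rho^3\varepsilon^2/L,\ \rho^{7/4}\varepsilon^{3/2}\}$.

Let $c_1$ be a small absolute constant. If $c_1\rho<1$, the perfect lattice proves the claim. Otherwise take $t=\lceil t_0\vartheta\rceil$, and let $d$ be the largest power of two not exceeding $c_1\rho$. Let $m$ be the smaller of $d$ and the least power of two that is at least $\mu$.

By (3.4), for small $c_1$ we have $s(d+2)\le L$ and $27t^3dm\le S$. Moreover $mt^4/\varepsilon^2\ge d$. Now (3.3) proves (B). ∎

### 3.3 The canonical format

The linear estimate can also be improved for the canonical rank, but the exponent $4/7$ cannot be reached.

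**Theorem 3.2.** *For $S\le L^3$, with $c$ absolute and $C$ depending only on $h$,*
$$cS^{2/3}\le\max_{\mathbf P\in\mathcal D(S,L)}R_\varepsilon(\mathbf P)\le C\lambda^{14}S^{8/11}\varepsilon^{-12/11}.$$

*Proof.* For the upper bound, take a core of $\mathbf Z$ and $r\in\mathbb N$. Represent exactly the fewer than $r^2$ entries with $S_{\mathbf i}>S/r^2$, and split the remainder into eight subtensors as before. The subtensor with three heavy modes has canonical rank at most $r^2$.

Any other subtensor $\mathbf T$ has a light mode, say the first. By (3.1), its slices in that mode have squared norm at most $(S/r)(S/r^2)^{1/3}$. Average $r^2$ independent copies of
$$(\mathbf T\times_2\mathbf s^T\times_3\mathbf s'^T)\otimes\mathbf s\otimes\mathbf s',$$
where $\mathbf s,\mathbf s'$ are independent random sign vectors. Each entry of the average is unbiased, with variance at most $S^{4/3}r^{-11/3}$. By (A1), some outcome has error at most $C\lambda^3S^{2/3}r^{-11/6}$. Taking $r=\lceil(\Lambda S^{2/3})^{6/11}\rceil$ and using (2.2) gives the upper bound.

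For the lower bound, let $R$ be the maximum in the statement. Put $t=t_0$, $s=6t+1$ and $d=\lfloor S^{1/3}/s\rfloor$. Since $R\ge1$, we may assume $d\ge1$. Given $\mathbf X\in\{0,1\}^{d\times d\times d}$, remove the translate of $K$ centred at $s\mathbf u-3t\mathbf 1$ whenever $\mathbf X(\mathbf u)=1$.

Test an $\varepsilon$-approximation of canonical rank at most $R$ as in the proof of Lemma 2.4, using the translates of $F$ to all $d^3$ centres. This gives a $d\times d\times d$ tensor $\widetilde{\mathbf A}$ of canonical rank at most $3R$. Let $\mathbf A_0$ be the result of the same test on the exact potential of the perfect lattice. By (3.2) and $\|\Delta F\|_1\le|K|/5$,
$$\big\|\mathbf A_0-\widetilde{\mathbf A}-|K|\mathbf X\big\|_{\max}\le\tfrac25|K| .$$
So the signs of the entries of $\mathbf A_0-\widetilde{\mathbf A}-|K|/2$ determine $\mathbf X$. These entries are $d^3$ cubic polynomials in $v=9Rd$ variables, and they realize all $2^{d^3}$ sign patterns. By (A2), either $v>d^3$ or $2^{d^3/v}\le12e\,d^3/v$. In both cases $R\ge cd^2$. ∎

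## 4 Rank bounds for non-rectangular crystals

### 4.1 Problem setting and the dichotomy

As in [2, §3.2], let the unit cell contain charges $z_\nu>0$ at offsets $a_\nu$, $\nu\in[M_0]$. Let $D\subset(0,1)^3$ be compact and convex, with nonempty interior. Let $\mathbf Q_\nu$ be the indicator of $\{\mathbf k:\mathbf k+a_\nu\in LD\}$, which is contained in $[L]^3$ for large $L$. The potential of the crystal is
$$\mathbf P_D=\sum_\nu z_\nu\mathbf P_{a_\nu}(\mathbf Q_\nu).$$
After rescaling, this covers every lattice with rational generating vectors. In this section, constants may also depend on $D$ and on the unit cell.

If $D$ is an axis-parallel box, each $\mathbf Q_\nu$ has rank one, and (2.2) recovers the polylogarithmic ranks of [1, 2].

**Theorem 4.1.** *Let $\rho_L=\min\{L,\ L^{4/5}\varepsilon^{-2/5}\}$, and let $L\ge L_0$, where $L_0$ depends only on $D$ and the unit cell.*

*(A) We have $r_\varepsilon(\mathbf P_D)\le C\lambda^{10}\rho_L$.*

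*(B) If $D$ is a polytope whose facets have integer normal vectors, then $R_\varepsilon(\mathbf P_D)\le C\lambda^{C}\rho_L$.*

*(C) If $D$ is not an axis-parallel box, then $R_\varepsilon(\mathbf P_D)\ge r_\varepsilon(\mathbf P_D)\ge c\rho_L$.*

### 4.2 Upper bounds in the Tucker and canonical formats

We treat each $\mathbf Q_\nu$ separately, which changes the tolerance by a constant factor. Let $\mathbf M$ be one of its cores. Pad it with zeros to size $m\times m\times m$, where $m$ is the least power of two with $m\ge L/\tau$. Then $m\le2L/\tau$.

*Proof of (A).* By convexity, each array $\mathbf i\mapsto q_{\tau(\mathbf i-\mathbf 1)+\mathbf u}$ has total variation at most two along every fibre. By (2.1), the same holds for $\tau^{-2}\mathbf M$, whose entries are bounded by one.

Let $H$ be the Haar transform in the following normalization. It lists the mean of a vector and, for each dyadic interval, half the difference of the means over its two halves. The rows of $H$ have $\ell_1$-norm one, and those of $H^{-1}$ have $\ell_1$-norm $1+\log_2m$. Each difference coefficient is at most half the variation inside its interval, and the intervals of one level are disjoint.

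It follows that $\mathbf T=\tau^{-2}\mathbf M\times_1H\times_2H\times_3H$ has entries bounded by one and fibres of $\ell_1$-norm at most $1+\log_2m$. Consequently
$$\|\mathbf T\|_J^2\le C\lambda\,m^{|J|-1}.$$
For $r<m$, apply Lemma 2.2 in all three modes and transform back. This approximates $\mathbf M$ with Tucker ranks at most $r$ and error at most
$$C\lambda^7\tau^2m\,r^{-3/2}\le C\lambda^7L^2r^{-5/2}.$$
For $r\ge m$ no approximation is needed. Hence $r_\delta(\mathbf M)\le C\lambda^5\rho_L$, and (2.2) proves (A). ∎

*Proof of (B).* Let $\mathbf v_1,\dots,\mathbf v_f\in\mathbb Z^3$ be the outer facet normals. Each array $\mathbf i\mapsto q_{\tau(\mathbf i-\mathbf 1)+\mathbf u}$ is the indicator $\mathbf X$ of a set
$$\{\mathbf i\in[m]^3:\ \mathbf v_j\cdot\mathbf i\le b_j,\ j\in[f]\},\qquad b_j\in\mathbb Z .$$
As $\mathbf u$ ranges over $[\tau]^3$, each $b_j$ takes $O(1)$ values. So $\mathbf M$ is a combination of $O(1)$ such indicators, with coefficients at most $\tau^2$ in modulus. We bound the rank of $\mathbf X$ in two ways.

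*Exact representation.* Call a dyadic subcube of $[m]^3$ bad if its convex hull meets two nonparallel planes $\mathbf v_j\cdot x=b_j$. A bad cube of side $\sigma$ lies within distance $C\sigma$ of their intersection line. There are thus at most $Cm/\sigma$ bad cubes of that side. Subdivide bad cubes repeatedly, stopping at single points. The resulting partition has at most $Cm/\sigma$ cubes of each side $\sigma$.

On each of these cubes, $\mathbf X$ is a function of a single form $\mathbf v_j\cdot\mathbf i$, whose values lie among $O(\sigma)$ consecutive integers. By Vandermonde interpolation, it is a combination of $O(\sigma)$ rank-one arrays $\zeta^{\mathbf v_j\cdot\mathbf i}$ with $\zeta>0$. Summing over the partition shows that $\mathbf X$ has canonical rank at most $C\lambda m$.

*Sampling.* Each form $\mathbf v_j\cdot\mathbf i$ takes its values among $O(m)$ consecutive integers. On a cyclic group of that size, the Fourier coefficients of the indicator of an interval have $\ell_1$-norm $O(\lambda)$. Multiplying the $f$ expansions and taking real parts gives
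$$\mathbf X(\mathbf i)=B\,\mathbb E\cos(\xi\cdot\mathbf i+\phi),\qquad 0\le B\le C\lambda^f,$$
for a random frequency $\xi$ and phase $\phi$. Each cosine has canonical rank at most four. By Hoeffding's inequality and a union bound over the entries, $C\lambda^{2f+1}\tau^4/\delta^2$ samples suffice for the error $c\delta/\tau^2$.

Together, the two estimates give
$$R_\delta(\mathbf M)\le C\lambda^{2f+1}\min\{L/\tau,\ \tau^4/\delta^2\}\le C\lambda^{2f+1}\min\{L,\ L^{4/5}\delta^{-2/5}\},$$
and (2.2) proves (B). ∎

### 4.3 The lower bound at an oblique boundary

*Proof of (C).* **Step 1: an oblique patch.** By (A3), $D$ is the intersection of its supporting half-spaces at the boundary points with a unique normal. As $D$ is not an axis-parallel box, at one such point $x^*$ the normal has two nonzero components, say the first and the second. We assume that the first is positive. The other case follows by using lower instead of upper endpoints below and changing the sign of the test arrays.

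Put $\psi(y)=\max\{x_1:(x_1,y)\in D\}$ and $y^*=(x_2^*,x_3^*)$. Uniqueness of the normal implies that $y^*$ is interior to the projection of $D$, and that the concave function $\psi$ is differentiable there. Its derivative in $x_2$ is nonzero. By (A3), there are a square $U$ centred at $y^*$ and constants $0<\gamma\le1\le b$ with these properties:

* $\psi$ is $b$-Lipschitz on $U$ in the maximum norm;
* its difference quotients in $x_2$ on $U$ have modulus at least $\gamma$;
* the chords of $D$ in direction $x_1$ over $U$ have length at least $\gamma$.

Write $\psi_L(y)=L\psi(y/L)$.

**Step 2: test arrays.** For a large constant $t_1\ge t_0$ and a small constant $c_2$, put
$$t=\lceil t_1\max\{1,(L\varepsilon^2)^{1/5}\}\rceil,\qquad d=\lfloor c_2L/t\rfloor,\qquad s=\lceil16bt/\gamma\rceil .$$
For $L\ge L_0$ we have $d\ge1$, $d\ge c\rho_L$ and $t^4/\varepsilon^2\ge\rho_L$.

Let $y_0\in\mathbb Z^2$ be a point nearest to $Ly^*$. For $i,j\in[d]$, put $y_j=y_0+(sj,0)$ and $x_i=\lfloor\psi_L(y_i)\rfloor$. Let $F_{ij}$ be the translate to $(x_i,y_j)$ of
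$$\varphi\Big(\frac{k_1}{3bt}\Big)\,\varphi\Big(\frac{k_2}t\Big)\,\varphi\Big(\frac{k_3}t\Big),$$
and put $W_{ij}=F_{ij}-F_{ij}(\cdot-\mathbf e_1)$.

All these arrays are supported within distance $Cc_2L$ of $Lx^*$. For small $c_2$, the lattice points within distance $2t$ of their supports (in the maximum norm) lie in $[L]^3$ and over $LU$. Distinct $x_i$ differ by more than $15bt$, so for fixed $j$ the $F_{ij}$ have disjoint supports. Finally, $\Delta W_{ij}$ consists of third differences of size $O(t^{-3})$ at $O(t^3)$ points. Hence $\|\Delta W_{ij}\|_1\le C$.

**Step 3: the tested matrix.** Fix $\nu$ and put $\sigma(\mathbf k)=\mathbf Q_\nu(\mathbf k)-\mathbf Q_\nu(\mathbf k+\mathbf e_1)$. On each occupied line in direction $\mathbf e_1$, this array equals $1$ at the last occupied site and $-1$ just before the first. It vanishes elsewhere. Summation by parts gives
$$A^\nu_{ij}:=\langle W_{ij},\,g_{a_\nu}*\mathbf Q_\nu\rangle=\sum_{\mathbf l}g_{a_\nu}(\mathbf l)\,B_{ij}(\mathbf l),\qquad B_{ij}(\mathbf l)=\sum_{\mathbf k}F_{ij}(\mathbf k+\mathbf l)\,\sigma(\mathbf k).$$
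Put $\omega=\big(\sum_k\varphi(k/t)\big)^2\ge16t^2$. Disjointness of the supports gives
$$\sum_i|B_{ij}(\mathbf l)|\le2\omega\qquad\text{for all }j,\ \mathbf l.\tag{4.1}$$

Now let $|\mathbf l|_\infty\le t$. A line that contributes to $B_{jj}(\mathbf l)$ passes within $4t$ of $y_j$, including the offset $a_\nu$. Its last occupied site therefore satisfies $|k_1+l_1-x_j|\le4bt+t+2\le6bt$, and there the first factor of $F_{jj}$ equals one. The site where $\sigma=-1$ is at least $\gamma L-2$ away from it. Since $t\le c_2L$, that site is outside the support. Thus $B_{jj}(\mathbf l)=\omega$.

Lemma 2.3, (2.3) and (4.1) now give
$$A^\nu_{jj}\ge\omega-\tfrac3{10}\,\omega\ge\omega/2,\qquad\sum_i|A^\nu_{ij}|\le C\omega .$$
Hence $A=\sum_\nu z_\nu A^\nu$ satisfies the hypotheses of Lemma 2.4 with $Y=\mathrm{Id}$, $m=1$, $\alpha=\frac\omega2\sum_\nu z_\nu$ and $\beta=w=C$. The condition $\alpha\ge2w\varepsilon$ holds once $t_1$ is large. We conclude that
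$$r_\varepsilon(\mathbf P_D)\ge c\min\{d,\ t^4/\varepsilon^2\}\ge c\rho_L .\qquad∎$$

**Remark 4.2.** By (C), if $D$ is not an axis-parallel box, the side matrices of any Tucker or canonical approximation with error at most one have at least $cNL^{4/5}$ entries. When these matrices are stored in full, the nearly linear storage of [1, 2] therefore extends to no other convex shape.

## 5 Conclusions

For a fixed mesh and an absolute entrywise tolerance, we have determined up to logarithmic factors the worst-case Tucker rank of a cubic lattice sum with bounded on-site defects. We have done the same for each positively charged convex crystal with a cubic unit cell, and for its canonical rank when its facet normals are rational.

While $\min\{S,L\}\le\varepsilon^{-2}$ for defects, or $L\le\varepsilon^{-2}$ for oblique crystals, linear rank growth is unavoidable. At small tolerances this is the range of practical computations. For larger systems the exponents drop to $4/7$ and $4/5$, and no rank reduction method can lower them further.

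The upper bounds concern attainable ranks. We have not optimized their logarithmic factors or analyzed the cost of computing the approximations. The canonical exponent for arbitrary defects remains undetermined between $2/3$ and $8/11$.

## 6 Appendix: quoted results

**(A1) Hypercontractivity** [14, Theorem 9.21]. A polynomial $X$ of degree at most $k$ in independent uniform signs satisfies $\|X\|_q\le(q-1)^{k/2}\|X\|_2$ for $q\ge2$. Taking $q=2+\log M$ shows that $M$ such polynomials of degree at most six satisfy
$$\mathbb E\max_j|X_j|\le C\log^3(2M)\,\max_j\|X_j\|_2 .$$

**(A2) Sign patterns** [15, Theorem 3]. If $M\ge v$, then $M$ real polynomials of degree at most $k$ in $v$ variables realize at most $(4ekM/v)^v$ sign patterns in $\{\pm1\}^M$.

**(A3) Convexity** [16, Theorems 18.8, 24.5, 25.1]. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique. At an interior point of its domain, a convex function is differentiable exactly when its subgradient is unique. In that case the subgradients at nearby points converge to the gradient.
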